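# Vaccine efficacy for post-infection outcomes when monotonicity holds but is not assumed

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-center trial that records a baseline covariate can identify vaccine efficacy against a post-infection outcome without assuming monotonicity, even when outcomes are misclassified. The known theorem, however, needs every principal stratum to be occupied, so it applies only if each vaccine causes infection in someone. We ask what is identified when monotonicity is true but is not assumed. For any number of arms, we classify all patterns of empty strata that leave the never-infected and always-infected strata occupied. Viewing strata as vertices of a cube, identification always holds exactly when the empty strata, if any, form a face. It never holds exactly when a segment joining two occupied strata meets the convex hull of the empty ones. Otherwise it holds on one open set of parameters and fails on another. Thus a two-arm trial can verify monotonicity, while a monotone three-arm dose-ranging trial cannot, and may leave efficacy anywhere in $(-\infty,1]$ however many sites it has. For a trial of two harmless vaccines against placebo, we give a necessary and sufficient condition for identification. The failures also limit confidence intervals when monotonicity holds only approximately.

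*Keywords:* principal stratification, identifiability, multi-arm trials, misclassification, threshold functions

## 1 Introduction

A vaccine may prevent infection, and it may also make the infections that still occur less severe. Principal stratification (Frangakis & Rubin 2002) isolates the second effect by comparing arms among participants who would be infected under every assignment. Analyses of this effect usually assume monotonicity, meaning that the vaccine causes infection in nobody (Gilbert et al. 2003, Hudgens & Halloran 2006). Multi-arm analyses commonly assume that the arms are ordered in the same sense (Wang et al. 2017).

Trangucci, Chen & Zelner (2022), henceforth TCZ, showed how to drop this assumption. They combine variation across study sites with a baseline covariate, and apply the theorem of Kruskal (1977) to recover all $2^m$ strata of an $m$-arm trial from misclassified data. Their theorem requires the stratum-by-site matrix to have rank $2^m$. An empty stratum gives a zero row, so the theorem applies only when monotonicity is false. An analyst who declines to assume monotonicity will still want the analysis to work if the vaccines turn out to be harmless.

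We determine when it does. The answer depends on the geometry of the empty strata, and there are three regimes. In one of them identification depends on how strongly the covariate and the sites predict the strata, so no rank condition can describe it. Our positive results allow unknown misclassification rates. Our negative results hold even when these rates are known, with arbitrarily many sites and covariate levels.

Related work identifies principal effects from covariates (Ding et al. 2011) or from several trials (Jiang et al. 2016, Wu & Mao 2025). Koch & Imai (2026) characterize the supports that identify a joint law of potential outcomes when the support is *assumed*. Here it has to be learned. Generic identifiability theorems (Allman et al. 2009) do not settle the question, because monotone populations form a null set; Gu & Xu (2020) make the same point about restricted latent class models. Algebraically, we compare a tensor decomposition with longer ones. Lovitz & Petrov (2023) give sufficient conditions for two such decompositions to share terms. The cube structure and nonnegativity let us obtain a complete classification, using ideas from threshold logic (Chow 1961, Elgot 1961).

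## 2 Vaccine efficacy in multi-arm trials with empty strata

### 2.1 Notation and assumptions

We use the model of TCZ within one level of any further baseline covariates. There are $m\ge2$ arms, and arm 1 is placebo. Each participant has an assigned arm $Z$, a site $R\in\{1,\dots,N_r\}$, and a baseline covariate $A\in\{1,\dots,N_a\}$, such as an antibody titer.

Let $S(j)$ indicate infection under arm $j$. The principal stratum is $U=(S(1),\dots,S(m))\in\{0,1\}^m$. We write $\mathbf 0$ for the never-infected stratum, $\mathbf 1$ for the always-infected stratum, and $e_j$ for the stratum infected only under arm $j$. The binary outcome $Y(j)$, say severe illness, is defined when $S(j)=1$.

**Assumption 2.1 (TCZ model).** There is no interference and treatment is randomized. Further, $A$ is independent of $(R,Z)$ given $U$, and the potential outcomes $Y(j)$ are independent of $R$ given $(U,A)$. Infection and illness are recorded as $\tilde S$ and $\tilde Y$, with independent nondifferential errors, and the uninfected count as truly free of illness. The sensitivities and specificities $\mathrm{sn}_S,\mathrm{sp}_S,\mathrm{sn}_Y,\mathrm{sp}_Y$ lie in $(1/2,1]$.

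Define the vectors
$$
a_u=\big(P(A=\ell\mid U=u)\big)_\ell,\qquad \theta_u=\big(P(U=u\mid R=r)\big)_r,\qquad b_{ju}=\big(P(Y(j)=1,A=\ell\mid U=u)\big)_\ell,
$$
with $b_{ju}=0$ when $u_j=0$. The covariate-by-site table of stratum $u$ is $M_u=a_u\theta_u^\top$. Put
$$
T=\sum_u M_u,\qquad L_j=\sum_u u_jM_u,\qquad K_j=\sum_u b_{ju}\theta_u^\top .
$$
The observed law given $(Z,R)$ is a function of these tables and the four error rates. It determines $T$ and the tables of recorded infections and illnesses,
$$
\tilde L_j=(1-\mathrm{sp}_S)T+r_SL_j,\qquad \tilde K_j=(1-\mathrm{sp}_Y)T+r_YK_j, \tag{1}
$$
where $r_S=\mathrm{sn}_S+\mathrm{sp}_S-1>0$ and $r_Y=\mathrm{sn}_Y+\mathrm{sp}_Y-1>0$. For $u_j=u_k=1$, the principal vaccine efficacy is
$$
\mathrm{VE}^u_{jk}=1-\frac{E[Y(j)\mid U=u]}{E[Y(k)\mid U=u]}=1-\frac{\|b_{ju}\|_1}{\|b_{ku}\|_1}.
$$

Let $\mathcal O=\{u:M_u\ne0\}$ be the set of *occupied* strata and $\mathcal E$ its complement, the *empty* strata.

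**Assumption 2.2 (Regular truth).** The true parameter has $\mathbf 0,\mathbf 1\in\mathcal O$. Each of $(a_u)_{u\in\mathcal O}$ and $(\theta_u)_{u\in\mathcal O}$ is a linearly independent family of strictly positive vectors. Also $0<b_{ju}<a_u$ whenever $u\in\mathcal O$ and $u_j=1$.

Both assumptions hold throughout, and inequalities between arrays are entrywise. Regularity gives the covariate and the sites the largest ranks that the occupied strata allow. Regular parameters exist whenever $N_a,N_r\ge|\mathcal O|$.

**Definition 2.1 (Rival).** A *rival* is any parameter satisfying Assumption 2.1 that has the same observed law as the truth. A quantity is *identified* if all rivals give it the same value. The *model is identified* if all $M_u$, the rates $\mathrm{sn}_S,\mathrm{sp}_S,\mathrm{sp}_Y$, and all $\mathrm{VE}^u_{jk}$ with $u\in\mathcal O$ are identified.

We mark a rival's quantities with primes. For positive vectors $f,g$, write
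$$
\omega(f,g)=\frac{\max_\ell g_\ell/f_\ell}{\min_\ell g_\ell/f_\ell}
$$
for the largest odds ratio between them.

### 2.2 A monotone trial that says nothing about efficacy

Consider placebo, a low dose and a high dose, and suppose that a higher dose never causes infection. Then $\mathcal O=\{000,100,110,111\}$. This is the monotone model that TCZ use as a comparator in their three-arm study.

The strata $010$ and $101$ are empty. In every arm, a pair of people from these two strata contributes exactly one infection. So does a pair from $000$ and $111$. One pair can be exchanged for the other without violating Assumption 2.1.

**Proposition 2.3.** Suppose that $v$ and $\mathbf 1-v$ are both empty and $\theta_{\mathbf 1}\le\theta_{\mathbf 0}$. Suppose that, in every arm and covariate level, the risk of illness among the always-infected is below $1/\omega(a_{\mathbf 0},a_{\mathbf 1})$. Then for each $j\neq k$, every number in $(-\infty,1]$ is the value of $\mathrm{VE}^{\mathbf 1}_{jk}$ under some rival with the true error rates.

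For example, a titer odds ratio of 4 and risks of severe illness below 25% suffice. An analyst who correctly assumed that $\mathcal E$ is empty of participants would identify the model (Lemma A.3).

### 2.3 Identifiability with empty strata

A *face* of the cube is a set obtained by fixing some coordinates. A *chord* is a line segment joining two occupied strata.

**Theorem 2.4.** Fix $m\ge2$, a set $\mathcal O\supseteq\{\mathbf 0,\mathbf 1\}$, and $N_a,N_r\ge|\mathcal O|$. Exactly one of the following cases applies.

**(a)** *There are no empty strata, or $\mathcal E$ is a face.* The model is identified at every regular parameter.

**(b)** *Some chord meets the convex hull of $\mathcal E$.* At every regular parameter, some $\mathrm{VE}^u_{jk}$ with $u\in\mathcal O$ is not identified, even if the error rates are known.

**(c)** *Neither holds.* Identification and its failure both occur on nonempty open sets of regular parameters:

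- **(i)** If $a_u<\frac54a_w$ for all $u,w\in\mathcal O$, then some $\mathrm{VE}^u_{jk}$ with $u\in\mathcal O$ is not identified, even if the error rates are known.
- **(ii)** There is $\eta>0$, depending only on $\mathcal O$, with the following property. Suppose the covariate levels and the sites are partitioned into nonempty classes $\mathcal A_u$ and $\mathcal R_u$, $u\in\mathcal O$. If $P(A\in\mathcal A_u\mid U=u)>1-\eta$ and $P(U=u\mid R=r)>1-\eta$ for all $u\in\mathcal O$ and $r\in\mathcal R_u$, then the model is identified.

The case with no empty strata is covered by TCZ and is included for completeness.

The tables $T,L_1,\dots,L_m$ are matrix-valued analogues of the Chow parameters of a Boolean function, which determine the function when it is a threshold function (Chow 1961). Likewise, case (b) cannot occur if a hyperplane strictly separates $\mathcal O$ from $\mathcal E$.

For $m\le8$ the converse also holds. In these dimensions, a set that cannot be so separated admits a relation $u+w=v+v'$ with $u,w\in\mathcal O$ and $v,v'\in\mathcal E$ (Elgot 1961, Muroga et al. 1970). Hence, *with at most eight arms, the model is identified at some regular parameter exactly when $\mathcal O$ is a threshold set.* Our proofs do not use this fact.

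Patterns generated by monotonicity relations have a simple classification for every $m$.

**Corollary 2.5.** Let $\mathcal M$ be a set of ordered pairs of distinct arms, and let $\mathcal O=\{u:u_j\le u_i\text{ for all }(i,j)\in\mathcal M\}$.

1. If $|\mathcal M|\le1$, case (a) applies.
2. If $|\mathcal M|\ge2$ and all pairs share their first arm, or all share their second arm, case (c) applies.
3. Otherwise two strata $v$ and $\mathbf 1-v$ are empty, case (b) applies, and no $\mathrm{VE}^{\mathbf 1}_{jk}$ with $j\neq k$ is identified.

## 3 Design and analysis of trials with harmless vaccines

### 3.1 Two-arm trial

Suppose a vaccine protects some people from infection and harms nobody. This is case (a). Three sites and three covariate levels identify efficacy, and they also identify the harmed fraction as zero.

Suppose instead that the vaccine affects only severity, so that $\mathcal O=\{00,11\}$. This is case (b), and its efficacy is never identified. The data cannot rule out that the vaccine protects some people and harms equally many.

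### 3.2 Several vaccines against placebo

Now let there be $d=m-1\ge2$ vaccines, each harmless relative to placebo, with no ordering among them:
$$
\mathcal O=\{\mathbf 0\}\cup F,\qquad F=\{u:u_1=1\}. \tag{2}
$$
This is case (c), and we can say how informative the covariate and the sites must be.

Let $f$ stand for either family $a$ or $\theta$. A *weighting* for $f$ is a vector $\phi\ge0$ with $\phi^\top f_{\mathbf 0}=1$. Define
$$
s(f)=\sup\{s:\ \text{there are weightings }\phi,\chi\text{ with }\phi^\top f_u=s\,\chi^\top f_u\text{ for all }u\in F\}.
$$
Thus $s(\theta)$ is the largest odds ratio for infection under placebo between two mixtures of sites whose placebo-infected members have the same stratum composition. The quantity $s(a)$ has the same meaning for covariate levels.

Always $s(f)\le\omega(f_{\mathbf 0},f_u)$ for $u\in F$. Equality holds if the ratios $f_u/f_{\mathbf 0}$ are all smallest at one index, and all largest at another, by the same factor.

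**Theorem 3.1.** Suppose (2) holds.

**(a)** If $1/s(a)+1/s(\theta)<1/d$, the model is identified.

**(b)** If $\omega(a_{\mathbf 0},a_{e_1})\le d$ or $\omega(\theta_{\mathbf 0},\theta_{\mathbf 1})\le d$, then no $\mathrm{VE}^{\mathbf 1}_{j1}$ with $j\ge2$ is identified, even if the error rates are known.

The required odds ratio therefore grows linearly with the number of vaccines. It must exceed $d$ for the covariate and for the sites separately, while $s(a),s(\theta)>2d$ is enough.

### 3.3 Three-arm trial

With two vaccines the boundary can be found exactly. For $f\in\{a,\theta\}$ and $w\in F$, consider the following system in three real unknowns $c_u$, $u\in F\setminus\{w\}$:
$$
y_j=\sum_{u\in F\setminus\{w\}}c_u(u_j-w_j)f_u\quad(j=2,3),\qquad y_2\le f_{000},\quad y_3\le f_{000},\quad f_{000}\le y_2+y_3. \tag{3}
$$

**Theorem 3.2.** Suppose (2) holds with $m=3$. The pair $(\mathrm{VE}^{111}_{21},\mathrm{VE}^{111}_{31})$ fails to be identified if and only if at least one of the following holds:

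1. system (3) has a solution with $f=a$ and $w=111$;
2. system (3) has a solution with $f=\theta$, $w\ne111$ and $c_{111}\ne0$.

The criterion is the same whether or not the error rates are known.

A solution of (3) satisfies $f_{000}\le y_2+y_3\le2f_{000}$. Applying the two weightings to this inequality gives $s(f)\le2$. So $s(a)>2$ and $s(\theta)>2$ together identify both efficacies, and the constant in Theorem 3.1(b) is sharp for three arms.

### 3.4 Nearly monotone trials

Our rivals have linearly dependent factors, and one might hope to dismiss them by assuming the rank conditions of TCZ. These require the $2^m$ vectors $\theta_u$ to be linearly independent, and any $2^m-1$ of the $a_u$ to be linearly independent. Assuming them does not rescue inference.

**Proposition 3.3.** Let $N_a\ge2^m-1$ and $N_r\ge2^m$. Let $\psi$ be a regular parameter with a rival whose value of $\mathrm{VE}^{\mathbf 1}_{jk}$ differs by $\Delta>0$. Let $I$ be a confidence interval for this efficacy, based on $n$ independent participants with given sites and arms. Suppose that $I$ has coverage at least $1-\alpha$ at every parameter satisfying the TCZ rank conditions.

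Let $\psi_\delta$ have the error rates of $\psi$, and tables $T,L_j,K_j$ entrywise within $\delta$ of those of $\psi$. Then
$$
P_{\psi_\delta}\big(\operatorname{length}(I)\ge\Delta/2\big)\ge1-2\alpha-C\delta\sqrt n,
$$
where $C$ depends only on $\psi$.

So if a fraction $\delta$ of participants violates the dose ordering of Section 2.2, valid intervals cannot become short until $n$ is at least of order $\delta^{-2}$.

## 4 Discussion

Dropping monotonicity is meant to make an analysis valid whether or not monotonicity holds. For a protective vaccine in a two-arm trial, the TCZ model achieves this. With more arms, a true but unassumed ordering can destroy identification.

This bears on trial design. A dose-ranging trial cannot learn its own ordering, so the ordering must be defended on scientific grounds or varied in a sensitivity analysis. A trial of several harmless vaccines needs a more predictive covariate and more heterogeneous sites as vaccines are added. In both settings, power simulations should include truths with empty strata.

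### 4.1 Limitations and extensions

In case (c) we locate the exact boundary only for the three-arm design of Theorem 3.2. For more vaccines, the constants in Theorem 3.1 differ by a factor of two, and $s$ can be smaller than $\omega$. The constant $\eta$ in Theorem 2.4 is not explicit. Proposition 3.3 is a lower bound, and we do not construct a matching estimator. The positive results rely on the homogeneity conditions in Assumption 2.1, whereas the negative results persist in any larger model.

## Appendix A. Rank properties

To specify a rival it suffices to give nonnegative tables $M'_u=a'_u\theta_u'^\top$ and vectors $0\le b'_{ju}\le u_ja'_u$ that reproduce $T$, $L_j$ and $K_j$. The left factors $a'_u$ need not be normalized, since rescaling them does not affect efficacy.

For $F\subseteq\mathcal O$, let $\mathbf A$ have columns $a_u$ and let $\boldsymbol\Theta$ have rows $\theta_u^\top$, for $u\in F$. Let $E_u$ be the diagonal matrix with a single 1 in position $u$, and let $D_j=\sum_{u\in F}u_jE_u$. The first lemma is the classical simultaneous diagonalization argument (Harshman 1970).

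**Lemma A.1.** Let real matrices $M'_u$, $u\in F$, have rank at most one and satisfy $\sum_FM'_u=\sum_FM_u$. Then $M'_u=\mathbf AGE_uG^{-1}\boldsymbol\Theta$ for some invertible $G$. The $M'_u$ are determined by the sums $\sum_Fu_jM'_u$, $j=1,\dots,m$.

*Proof.* The sum $\mathbf A\boldsymbol\Theta$ has rank $|F|$. So the left factors of the $M'_u$ form a basis $\mathbf AG$ of its column space, and the right factors are then the rows of $G^{-1}\boldsymbol\Theta$. The stated sums determine each $GD_jG^{-1}$, and $E_u=\prod_jD_j^{u_j}(I-D_j)^{1-u_j}$. ∎

**Lemma A.2.** Suppose that $|\mathcal O|>2^{m-1}$, or that the rival has $M'_v=0$ for all $v\in\mathcal E$. Then the rival has the true $\mathrm{sn}_S$, $\mathrm{sp}_S$ and $L_1,\dots,L_m$.

*Proof.* We have $\tilde L_1-tT=\sum_u(1-\mathrm{sp}_S+r_Su_1-t)M_u$. This has rank $|\mathcal O|$ unless $t\in\{1-\mathrm{sp}_S,\mathrm{sn}_S\}$. At $t=1-\mathrm{sp}'_S$ and at $t=\mathrm{sn}'_S$, the rival's expression for this matrix has fewer than $|\mathcal O|$ nonzero terms, under either hypothesis. The two pairs of values therefore coincide, and $r_S,r'_S>0$ fixes their order. Now use (1). ∎

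**Lemma A.3.** A rival with $M'_v=0$ for all $v\in\mathcal E$ agrees with the truth on every quantity in Definition 2.1.

*Proof.* Lemma A.2, followed by Lemma A.1 with $F=\mathcal O$, gives $M'_u=M_u$. The coefficient of $\theta_u^\top$ in $\tilde K_j$ is $(1-\mathrm{sp}_Y)a_u+r_Yb_{ju}$. Taking $u=\mathbf 0$ determines $\mathrm{sp}_Y$. This determines every $r_Yb_{ju}$, and $r_Y$ cancels from the efficacies. ∎

## Appendix B. Constructing rivals

Fix $f\in\{a,\theta\}$ and $w\in\mathcal O$. A *transfer for $f$ at $w$* consists of vectors $x_v\ge0$, $v\in\mathcal E$, and real numbers $c_u$, $u\in\mathcal O\setminus\{w\}$, such that
$$
\sum_v(v_j-w_j)x_v=\sum_uc_u(u_j-w_j)f_u\qquad(j=1,\dots,m). \tag{4}
$$
In (4) and in Lemma B.1, $v$ ranges over $\mathcal E$ and $u$ over $\mathcal O\setminus\{w\}$. Unspecified $x_v$ and $c_u$ are zero.

For $t>0$, put $f^*=f_w+t\sum_uc_uf_u-t\sum_vx_v$ and define
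$$
M'_v=t\,x_v\theta_w^\top,\qquad M'_u=a_u(\theta_u-tc_u\theta_w)^\top,\qquad M'_w=a^*\theta_w^\top\qquad\text{if }f=a, \tag{5}
$$
$$
M'_v=t\,a_wx_v^\top,\qquad M'_u=(a_u-tc_ua_w)\theta_u^\top,\qquad M'_w=a_w\theta^{*\top}\qquad\text{if }f=\theta. \tag{6}
$$
These matrices have rank at most one and sum to $T$. By (4) they preserve $L_j-w_jT$, and hence $L_j$. They are nonnegative for small $t$.

**Lemma B.1.** The following hold even if the error rates are known.

**(a)** Take a transfer for $a$ at $w$ in which $c_u\ge0$ unless $u\le w$. If $j\ne k$, $w_j=w_k=1$, and $x_v\ne0$ for some $v$ with $v_j=1$, then $\mathrm{VE}^w_{jk}$ is not identified.

**(b)** Take a transfer for $\theta$ at $w\ne\mathbf 1$ with $c_{\mathbf 1}\ne0$. If $w_j=0$, then $\mathrm{VE}^{\mathbf 1}_{jk}$ is not identified for any $k\ne j$.

*Proof.* Fix a small $t>0$. We must reproduce $K_i$ for each arm $i$.

(a) Keep $b'_{iu}=b_{iu}$. The remainder of $K_i$ is $g_i\theta_w^\top$, where $g_i=b_{iw}+t\sum_uc_ub_{iu}$. It must be shared among those strata in $\mathcal E\cup\{w\}$ that are infected under arm $i$. All of them have right factor $\theta_w$, and by (4) their left factors sum to
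$$
h_i=w_ia_w+t\sum_uc_uu_ia_u.
$$
If $w_i=1$, then $0<g_i<h_i$ for small $t$. If $w_i=0$, only terms with $c_u\ge0$ occur, so $0\le g_i\le h_i$. Giving all these strata the entrywise risk $g_i/h_i$, with $0/0=0$, produces a rival.

In arm $j$ these risks lie strictly between 0 and 1. At a covariate level where $x_v$ is positive, we may therefore move a small amount from $b'_{jw}$ to $b'_{jv}$. This preserves all observed tables and changes $\mathrm{VE}^w_{jk}$.

(b) Let $g_i=b_{iw}$ if $w_i=1$. If $w_i=0$, let $g_i$ be any vector with $0\le g_i\le a_w$. With right factors $x_v$, $\theta_u$ and $\theta^*$, set
$$
b'_{iv}=tv_ig_i,\qquad b'_{iu}=b_{iu}-tc_uu_ig_i,\qquad b'_{iw}=w_ig_i .
$$
These are admissible for small $t$, and
$$
K'_i-K_i=t\,g_i\Big(\sum_v(v_i-w_i)x_v-\sum_uc_u(u_i-w_i)\theta_u\Big)^{\!\top}=0 .
$$
Varying $g_j$ changes $\|b'_{j\mathbf 1}\|_1$ and leaves the other arms unchanged. ∎

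The next lemma uses the standard monotonicity arguments of threshold logic (Elgot 1961). After selecting two coordinates, we write a stratum as $(p,y)$ with $p\in\{0,1\}^2$ and $y\in\{0,1\}^{m-2}$.

**Lemma B.2.** In case (c) of Theorem 2.4, there are two coordinates, a pattern $p$, and $y\ne y'$ with the following properties. The stratum $(p,y)$ is the only occupied one of the form $(\cdot,y)$. The strata $(00,y')$, $(11,y')$ and $(p,y')$ are all occupied.

*Proof.* No chord meets the convex hull of $\mathcal E$, so no two occupied strata have the same sum as two empty strata.

In particular, we cannot have $u,\,v+e_j\in\mathcal O$ together with $u+e_j,\,v\in\mathcal E$. So, after reflecting some coordinates, $\mathcal E$ is closed downward. Suppose no two-dimensional face had exactly three empty vertices. By induction on the number of ones, $\mathcal E$ would then consist of all vertices supported on $\{j:e_j\in\mathcal E\}$, which is a face. This is excluded, so we obtain the two coordinates, $p$ and $y$. Undo the reflections.

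The slices $\mathcal O_z=\{q:(q,z)\in\mathcal O\}$ are nested. Otherwise there would be $q\in\mathcal O_z\setminus\mathcal O_{z'}$ and $q'\in\mathcal O_{z'}\setminus\mathcal O_z$, giving the forbidden relation $(q,z)+(q',z')=(q,z')+(q',z)$. The largest slice contains $p$, and it contains $00$ and $11$ because $\mathbf 0,\mathbf 1\in\mathcal O$. Let $y'$ be its index. ∎

## Appendix C. Main results

### C.1 Proof of Proposition 2.3

By hypothesis there is $t\in(0,1)$ with $b_{i\mathbf 1}\le ta_{\mathbf 0}<a_{\mathbf 1}$ for every arm $i$. Set
$$
M'_v=M'_{\mathbf 1-v}=ta_{\mathbf 0}\theta_{\mathbf 1}^\top,\qquad M'_{\mathbf 0}=a_{\mathbf 0}(\theta_{\mathbf 0}-t\theta_{\mathbf 1})^\top,\qquad M'_{\mathbf 1}=(a_{\mathbf 1}-ta_{\mathbf 0})\theta_{\mathbf 1}^\top,
$$
and leave the other strata unchanged. This preserves $T$ and every $L_i$.

For small $\varepsilon_i\ge0$, put $b'_{i\mathbf 1}=\varepsilon_ib_{i\mathbf 1}$. Assign $(1-\varepsilon_i)b_{i\mathbf 1}$ to whichever of $v$ and $\mathbf 1-v$ is infected under arm $i$. This preserves $K_i$. For $\varepsilon_k>0$, the rival's efficacy is $1-(\varepsilon_j/\varepsilon_k)(1-\mathrm{VE}^{\mathbf 1}_{jk})$, which ranges over $(-\infty,1]$. ∎

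### C.2 Proof of Theorem 2.4

A chord cannot meet the convex hull of a face that contains neither endpoint, so the three cases are exclusive.

**Case (a).** If there are no empty strata, apply Lemma A.3. Otherwise let $\mathcal E=\{v:v_j=z_j\text{ for all }j\in J\}$. Since $\mathbf 0,\mathbf 1\notin\mathcal E$, we have $|J|\ge2$, and Lemma A.2 applies.

Let $\sigma(u)=\{j\in J:u_j\ne z_j\}$. For $j\in J$, the set $\{u:j\in\sigma(u)\}$ is fully occupied, and its tables sum to $L_j$ or $T-L_j$. Apply Lemma A.1 to each of these sets. For $u\in\mathcal O$, it follows that the left factor of $M'_u$ lies in the span of those $a_w$ with $\sigma(w)\supseteq\sigma(u)$. The same holds for its right factor and the $\theta_w$.

Express these tables in the bases $(a_w)$ and $(\theta_w)$, and group rows and columns by the value of $\sigma$. Each block has size $\nu=2^{m-|J|}$. For nonempty $\tau\subseteq J$, put $B_\tau=\sum_{\sigma(u)=\tau}M_u$, and define $B'_\tau$ likewise. Then $B_\tau$ is the identity in block $(\tau,\tau)$ and zero elsewhere. The matrix $B'_\tau$ has rank at most $\nu$, and its block $(\rho,\rho')$ vanishes unless $\rho,\rho'\supseteq\tau$. Moreover,
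$$
\sum_{\tau\ni j}(B'_\tau-B_\tau)=0\qquad(j\in J). \tag{7}
$$

We show that $B'_\rho=B_\rho$ by induction on $|\rho|\ge1$. Take $j\in\rho$. Only terms with $\tau\subseteq\rho$ contribute to block row $\rho$ or block column $\rho$ of (7), and those with $\tau\subsetneq\rho$ vanish by induction. So $B'_\rho$ agrees with $B_\rho$ in that row and column. The identity block already has rank $\nu$, so the rest of $B'_\rho$ is zero.

Hence $\sum_{\mathcal E}M'_v=T-\sum_\rho B'_\rho=0$. By nonnegativity each $M'_v$ with $v\in\mathcal E$ vanishes, and Lemma A.3 applies.

**Case (b).** Let $\sum_{v\in\mathcal E}\lambda_vv=\mu u+(1-\mu)w$, where the left side is a convex combination and $u,w\in\mathcal O$. Vertices of the cube are extreme points, so $u\ne w$ and $0<\mu<1$.

One of $u,w$ has at least two ones. Otherwise, since $\mathbf 0\notin\mathcal E$, every $v$ with $\lambda_v>0$ would be some $e_j$, and this would force $u=v$ or $w=v$. Label the endpoints so that $w$ has at least two ones.

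Then $x_v=\lambda_va_u$ and $c_u=\mu$ define a transfer for $a$ at $w$. For every $j$ with $w_j=1$, some $v$ with $\lambda_v>0$ has $v_j=1$. By Lemma B.1(a), no $\mathrm{VE}^w_{jk}$ with $j\ne k$ is identified.

**Case (c)(i).** Apply Lemma B.2. By exchanging the two coordinates we may assume $p\ne01$. Put $w=(11,y')$, $\alpha=a_{(p,y)}$ and $\beta=a_{(00,y')}$. If $p=10$, also put $\gamma=a_{(10,y')}$. Set $c_{(p,y)}=3$, and define the other entries as follows.

| $p$ | $c_{(00,y')}$ | $c_{(10,y')}$ | $x_{(00,y)}$ | $x_{(01,y)}$ | $x_{(10,y)}$ | $x_{(11,y)}$ |
|---|---|---|---|---|---|---|
| $00$ | $-2$ | | | $3\alpha-2\beta$ | $3\alpha-2\beta$ | $4\beta-3\alpha$ |
| $11$ | $2$ | | $4\beta-3\alpha$ | $3\alpha-2\beta$ | $3\alpha-2\beta$ | |
| $10$ | $2$ | $-4$ | $3\alpha+2\beta-4\gamma$ | $4\gamma-3\alpha$ | | $3\alpha-2\beta$ |

For the two selected coordinates, (4) reads $\sum_{v_j=0}x_v=\sum_{u_j=0}c_ua_u$, which holds in each row. For the other coordinates it follows from $\sum_vx_v=3\alpha$. The hypothesis makes every listed $x_v$ positive, and negative $c_u$ occur only for $u\le w$. Lemma B.1(a) applies to the two selected arms.

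**Case (c)(ii).** No pair $v,\mathbf 1-v$ is empty, since its midpoint lies on the chord from $\mathbf 0$ to $\mathbf 1$. Hence $|\mathcal O|\ge2^{m-1}+1$, and Lemma A.2 applies.

Suppose no $\eta$ works. By Lemma A.3 there is a sequence of parameters with $\eta\to0$, each having a rival that does not vanish on $\mathcal E$. In every table, sum the rows within each $\mathcal A_u$ and average the columns within each $\mathcal R_u$. This preserves nonnegativity, rank at most one, and being nonzero. Keep the names $M_v,M'_v$ for the resulting $\mathcal O\times\mathcal O$ matrices. Then $M_u\to E_u$ for $u\in\mathcal O$. With $\hat v=(1,v)$,
$$
\sum_{v\in\{0,1\}^m}(M'_v-M_v)[u,w]\,\hat v=0\qquad(u,w\in\mathcal O). \tag{8}
$$
Let $\varepsilon=\sum_v\|M'_v-M_v\|>0$. Pass to a subsequence along which each $M'_v$ converges and $(M'_v-M_v)/\varepsilon\to V_v$. Then $\sum_v\|V_v\|=1$, and $V_v\ge0$ for $v\in\mathcal E$.

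By (8) and nonnegativity, the limits of the $M'_v$ vanish off the diagonal. Their $(u,u)$ entries form a probability distribution on the cube with mean $u$, which must be the point mass at $u$. So $M'_u\to E_u$ for $u\in\mathcal O$.

A rank-one matrix near $E_u$ satisfies $M[g,h]=M[g,u]M[u,h]/M[u,u]$. For $g,h\ne u$, the right side is a smooth function with zero gradient at $E_u$. The mean value theorem gives $V_u[g,h]=0$ whenever $g,h\ne u$.

Divide (8) by $\varepsilon$ and take limits. The only occupied strata that contribute to entry $(u,w)$ are $u$ and $w$, so
$$
\sum_{v\in\mathcal E}V_v[u,w]\,\hat v\in\operatorname{span}(\hat u,\hat w).
$$
Suppose the nonnegative weights on the left were not all zero. Their weighted mean would lie in the convex hull of $\mathcal E$ and in the affine hull of $u,w$. The latter meets $[0,1]^m$ only in the segment from $u$ to $w$, so this is impossible.

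Hence $V_v=0$ for $v\in\mathcal E$. Since $\hat u$ and $\hat w$ are independent when $u\ne w$, the limit of (8) now gives $V_u[u,w]=V_w[u,w]=0$ for all $u,w$. Thus every $V_v$ vanishes, a contradiction.

The conditions in (i) and (ii) are open. Each is met by some strictly positive parameter, and hence by regular ones, because linear independence is generic when $N_a,N_r\ge|\mathcal O|$. ∎

### C.3 Proof of Corollary 2.5

A single relation $(i,j)$ empties the face $\{v_i=0,\ v_j=1\}$. This proves part 1.

For part 2, let $\mathcal M=\{i\}\times J$ with $|J|\ge2$; the other case is symmetric. The function $|J|u_i-\sum_{j\in J}u_j$ is nonnegative on $\mathcal O$ and negative on $\mathcal E$, which excludes case (b). Also $|\mathcal E|=(2^{|J|}-1)2^{m-1-|J|}$ is not a power of two, which excludes case (a).

For part 3, note that if every two pairs in $\mathcal M$ agree in some position, then all agree in the same position. So there are $(i,j),(k,l)\in\mathcal M$ with $i\ne k$ and $j\ne l$. The sets $\{i,l\}$ and $\{j,k\}$ are disjoint. Choose $v$ with $v_i=v_l=0$ and $v_j=v_k=1$. Then $v$ violates the first relation and $\mathbf 1-v$ violates the second. Apply the proof of case (b) with $u=\mathbf 0$ and $w=\mathbf 1$. ∎

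### C.4 Proof of Theorem 3.1

**(a)** Take any rival. Lemma A.2 applies. Since $L_1=\sum_FM_u$, Lemma A.1 applies to $F$. For $j\ge2$, put $H_j=\sum_{v\in\mathcal E}v_jM'_v$. Then
$$
H_j=\mathbf A(D_j-GD_jG^{-1})\boldsymbol\Theta,\qquad H:=\sum_{v\in\mathcal E}M'_v=M_{\mathbf 0}-M'_{\mathbf 0}. \tag{9}
$$
Each empty stratum has between 1 and $d$ ones, so $W=\sum_{j\ge2}H_j$ satisfies $H\le W\le dH$.

The matrix $M'_{\mathbf 0}$ has rank at most one and lies between $0$ and $M_{\mathbf 0}$. Its entries can therefore be written $a_{\mathbf 0\ell}\theta_{\mathbf 0r}(1-p_\ell)(1-q_r)$ with $p_\ell,q_r\in[0,1]$. For weightings $\mu$ for $a$ and $\mu'$ for $\theta$, let
$$
p(\mu)=\sum_\ell\mu_\ell a_{\mathbf 0\ell}p_\ell,\qquad q(\mu')=\sum_r\mu'_r\theta_{\mathbf 0r}q_r .
$$
Both lie in $[0,1]$, and $\mu^\top H\mu'=p(\mu)+q(\mu')-p(\mu)q(\mu')$. Hence
$$
\max\{p(\mu),q(\mu')\}\le\mu^\top W\mu'\le d\,\{p(\mu)+q(\mu')\}. \tag{10}
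$$

Choose weightings $(\phi,\chi)$ for $a$ with ratio $s$, and $(\phi',\chi')$ for $\theta$ with ratio $s'$, such that $1/s+1/s'<1/d$. By (9), $\phi^\top W=s\chi^\top W$ and $W\phi'=s'W\chi'$. Put $\nu=\phi^\top W\phi'\ge0$. By (10),
$$
\nu\le d\{p(\phi)+q(\phi')\}\le d\{\phi^\top W\chi'+\chi^\top W\phi'\}=d\,(1/s'+1/s)\,\nu .
$$
So $\nu=0$, and $p(\phi)=q(\phi')=0$. For every weighting $\mu'$,
$$
s\,q(\mu')\le s\,\chi^\top W\mu'=\phi^\top W\mu'\le d\,q(\mu').
$$
Since $s>d$, all $q_r$ vanish. Symmetrically, all $p_\ell$ vanish. Thus $H=0$, and Lemma A.3 applies.

**(b)** According to which hypothesis holds, take $(f,u,w)=(a,e_1,\mathbf 1)$ or $(\theta,\mathbf 1,e_1)$. There is $\lambda>0$ with $f_{\mathbf 0}/d\le\lambda f_u\le f_{\mathbf 0}$. Define
$$
x_{e_j}=\frac{f_{\mathbf 0}-\lambda f_u}{d-1}\quad(j\ge2),\qquad x_{\mathbf 1-e_1}=\frac{d\lambda f_u-f_{\mathbf 0}}{d-1}.
$$
These vectors are nonnegative. They satisfy $\sum_vx_v=f_{\mathbf 0}$, and $\sum_vv_jx_v=\lambda f_u$ for $j\ge2$. So (4) holds with $c_{\mathbf 0}=1$ and $c_u=\lambda/(u_2-w_2)$. Apply Lemma B.1(a) or B.1(b), respectively. ∎

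### C.5 Proof of Theorem 3.2

A solution of (3) gives a transfer, with $c_{000}=1$ and
$$
x_{010}=f_{000}-y_3,\qquad x_{001}=f_{000}-y_2,\qquad x_{011}=y_2+y_3-f_{000}. \tag{11}
$$
By Lemma B.1, either condition of the theorem therefore implies non-identification, even with known error rates.

For the converse, take any rival. By Lemma A.3 we may assume it does not vanish on $\mathcal E$. We show that its tables arise from (3) and (11).

*Step 1: $H_2$ and $H_3$ have rank one.* By (9),
$$
M_{000}-H_2=M'_{000}+M'_{001},\qquad M_{000}-H_3=M'_{000}+M'_{010}. \tag{12}
$$
The vector $a_{000}$ is outside the column space of $\mathbf A$, and $\theta_{000}$ is outside the row space of $\boldsymbol\Theta$. So $M_{000}-H_j$ has rank $1+\operatorname{rank}H_j$, and (12) gives $\operatorname{rank}H_j\le1$.

If $H_3=0$, nonnegativity gives $M'_{001}=M'_{011}=0$. Then (12) forces $H_2=0$, and the rival vanishes on $\mathcal E$. The case $H_2=0$ is symmetric.

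*Step 2: the three tables on $\mathcal E$ share a factor.* The second sum in (12) has rank two, so $M'_{010}\ne0$. Since $M'_{010}+M'_{011}=H_2$ has rank one, these three matrices share a right factor or a left factor. Steps 2 and 3 are symmetric under transposition, so suppose they share a right factor $q\ge0$.

By (9), $q$ lies in the row space of $\boldsymbol\Theta$. By (12), it lies in the span of $\theta_{000}$ and the right factor of $H_3$. Hence it is the right factor of $H_3$, and also of $M'_{001}=H_3-M'_{011}$.

Write $M'_v=x_vq^\top$ with $x_v\ge0$ for $v\in\mathcal E$. The matrix $M'_{000}=a_{000}\theta_{000}^\top-(\sum_vx_v)q^\top$ has rank at most one, so $\sum_vx_v$ is a positive multiple of $a_{000}$. Rescale $q$ to make this multiple one. Then $y_j=\sum_vv_jx_v$, $j=2,3$, satisfy (11) and the inequalities in (3), with $f=a$.

*Step 3: the form of $q$, $y_2$ and $y_3$.* Write $q=\boldsymbol\Theta^\top\zeta$ and $y_j=\mathbf A\xi_j$, where $\xi_j\neq0$. By (9),
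$$
D_j-\xi_j\zeta^\top=GD_jG^{-1}\qquad(j=2,3).
$$
Taking traces gives $\zeta^\top\xi_j=0$. Both matrices are idempotent, so
$$
\xi_j(D_j\zeta)^\top=(\xi_j-D_j\xi_j)\zeta^\top .
$$
Thus $\zeta$ is an eigenvector of both $D_2$ and $D_3$. Their joint eigenspaces are the coordinate axes, so $q=t\theta_w$ for some $w\in F$ and $t>0$. The same identity then gives $\xi_j[u]=0$ whenever $u_j=w_j$.

The two idempotents commute, which gives
$$
(u_2-w_2)\,\xi_3[u]=(u_3-w_3)\,\xi_2[u]\qquad(u\in F).
$$
Together, these relations say that $\xi_j[u]=c_u(u_j-w_j)$ for some numbers $c_u$. So (3) holds.

The rival's tables and the matrices (5) agree outside $F$, and they have the same $T$ and $L_j$. By Lemma A.1 they agree on $F$ as well. In the transposed case we obtain instead a solution of (3) with $f=\theta$, and the tables (6).

*Step 4: the efficacies.* The rows of $K_1$ and $K'_1$ lie in the row space of $\boldsymbol\Theta$, while those of $T$ do not. By (1), $\mathrm{sp}'_Y=\mathrm{sp}_Y$. Hence $K'_j=\kappa K_j$ for all $j$, where $\kappa=r_Y/r'_Y$.

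Suppose neither condition of the theorem holds. Then the rival has the form (5) with $w\ne111$, or the form (6) with $w=111$ or $c_{111}=0$. Expand its right factors in the basis $(\theta_u)_{u\in\mathcal O}$. In each of these cases, $\theta_{111}$ occurs only in the factor of stratum $111$, with coefficient one.

Comparing coefficients of $\theta_{111}^\top$ in $K'_j=\kappa K_j$ gives $b'_{j,111}=\kappa b_{j,111}$ for all $j$. Both efficacies therefore take their true values. ∎

### C.6 Proof of Proposition 3.3

Parameters satisfying the TCZ rank conditions are dense. The observed law and the efficacy are continuous at $\psi$ and at its rival. Approximate each of the two by parameters satisfying the rank conditions. The two approximating efficacies eventually differ by more than $\Delta/2$, while both sample laws converge to $P_\psi$ in total variation. The coverage assumption and a union bound give
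$$
P_\psi\big(\operatorname{length}(I)\ge\Delta/2\big)\ge1-2\alpha .
$$

Under $\psi$, the error-free cell probabilities are the entries of $T-L_j$, $L_j-K_j$ and $K_j$, and all are positive. The Kullback–Leibler divergence of $\psi_\delta$ from $\psi$ for one error-free observation is at most the chi-squared divergence, which is at most $C'\delta^2$. Applying the same misclassification to both laws cannot increase it. By Pinsker's inequality, the total variation distance between the two sample laws is at most $\delta\sqrt{C'n/2}$. ∎

## References

Allman, E. S., Matias, C. & Rhodes, J. A. (2009), 'Identifiability of parameters in latent structure models with many observed variables', *Annals of Statistics* **37**, 3099–3132.

Chow, C. K. (1961), 'On the characterization of threshold functions', in *Proceedings of the Symposium on Switching Circuit Theory and Logical Design*, 34–38.

Ding, P., Geng, Z., Yan, W. & Zhou, X.-H. (2011), 'Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death', *Journal of the American Statistical Association* **106**, 1578–1591.

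Elgot, C. C. (1961), 'Truth functions realizable by single threshold organs', in *Proceedings of the Symposium on Switching Circuit Theory and Logical Design*, 225–245.

Frangakis, C. E. & Rubin, D. B. (2002), 'Principal stratification in causal inference', *Biometrics* **58**, 21–29.

Gilbert, P. B., Bosch, R. J. & Hudgens, M. G. (2003), 'Sensitivity analysis for the assessment of causal vaccine effects on viral load in HIV vaccine trials', *Biometrics* **59**, 531–541.

Gu, Y. & Xu, G. (2020), 'Partial identifiability of restricted latent class models', *Annals of Statistics* **48**, 2082–2107.

Harshman, R. A. (1970), 'Foundations of the PARAFAC procedure', *UCLA Working Papers in Phonetics* **16**, 1–84.

Hudgens, M. G. & Halloran, M. E. (2006), 'Causal vaccine effects on binary postinfection outcomes', *Journal of the American Statistical Association* **101**, 51–64.

Jiang, Z., Ding, P. & Geng, Z. (2016), 'Principal causal effect identification and surrogate end point evaluation by multiple trials', *Journal of the Royal Statistical Society B* **78**, 829–848.

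Koch, B. & Imai, K. (2026), 'A general framework for identifying the joint potential outcome distribution through support restrictions', arXiv:2611.31900.

Kruskal, J. B. (1977), 'Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics', *Linear Algebra and its Applications* **18**, 95–138.

Lovitz, B. & Petrov, F. (2023), 'A generalization of Kruskal's theorem on tensor decomposition', *Forum of Mathematics, Sigma* **11**, e27.

Muroga, S., Tsuboi, T. & Baugh, C. R. (1970), 'Enumeration of threshold functions of eight variables', *IEEE Transactions on Computers* **C-19**, 818–825.

Trangucci, R., Chen, Y. & Zelner, J. (2022), 'Vaccine efficacy for binary post-infection outcomes under misclassification without monotonicity', arXiv:2211.16502, revised 2024.

Wang, L., Richardson, T. S. & Zhou, X.-H. (2017), 'Causal analysis of ordinal treatments and binary outcomes under truncation by death', *Journal of the Royal Statistical Society B* **79**, 719–735.

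Wu, P. & Mao, X. (2025), 'The promises of multiple experiments: identifying joint distribution of potential outcomes', arXiv:2504.20470.
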